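# The cost of the wrong service discipline for batch sojourn-times in polling systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a cyclic polling system in which Poisson batches bring customers to several queues at once. Batch sizes, service times and switch-over times have finite second moments. Each of the exhaustive, locally-gated and globally-gated disciplines is known to give the smallest mean batch sojourn-time for some parameters, and we ask how much can be lost by choosing the wrong one. For every load $1/2\le\rho<1$ and all six ordered pairs of disciplines, we determine the exact worst-case ratio of mean batch sojourn-times over all numbers of queues and all distributions. The four ratios that involve globally-gated service are determined for all $0<\rho<1$. Globally-gated service loses at most a factor 3 against locally-gated service. The reverse factor is below $e$ and is given by the queue-length distribution of the $M/D/1$ queue. For $\rho\ge1/2$, exhaustive and locally-gated service lose at most a factor $(1+\rho)/(1-\rho)$ against each other. With individual arrivals this remains true at lower loads, but with simultaneous arrivals it fails for every $\rho<1/2$.

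## 1 Introduction

In a polling system one server attends several queues in turn and spends a switch-over time on each move. When an arrival consists of customers for several queues, a natural performance measure is the *batch sojourn-time*, the time until all of them have been served. Van der Gaast, de Koster and Adan [6] derived its transform and its mean under exhaustive (EX), locally-gated (LG) and globally-gated (GG) service. Their examples show that each of the three disciplines can have the smallest mean.

In applications the discipline is often fixed before the parameters are known. A milkrun order picking system is built either to freeze the pick list at the depot or to update it along the route, and the order profile changes afterwards. A production line keeps its lot-sizing rule while the product mix drifts. One would then like to know how large the loss can become if another discipline turns out to be better.

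Earlier comparisons do not answer this question. Levy, Sidi and Boxma [9] order service disciplines by the total work in the system. The pseudo-conservation laws of [1, 2, 8] give the load-weighted sum of the mean waiting times. Neither quantity determines the delay at a lightly loaded queue, and one such queue can hold up a whole batch. Van der Mei [10] finds heavy-traffic limits of individual delays under simultaneous arrivals. Engels, Adan, Boxma and Resing [4] compare batch sojourn-times under exhaustive and globally-gated service on a circle, numerically and in light and heavy traffic. Xu and Gautam [13] give competitive ratios for the total completion time under arbitrary input, and these grow with the number of queues. We know of no earlier determination of the worst-case ratios of stationary mean delays between the three disciplines, even for individual arrivals.

This paper determines these ratios. Let $T^d$ be the batch sojourn-time under discipline $d$. Table 1 gives the supremum of $E(T^d)/E(T^{d'})$ over all systems with load $\rho$ and finite second moments. In it,

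$$c(\rho)=\frac{1+\rho}{1-\rho}\sum_{n\ge0}q_n^2,\qquad\text{where}\quad \sum_{n\ge0}q_nz^n=\frac{(1-\rho)(1-z)}{e^{-\rho(1-z)}-z}.\tag{1}$$

Thus $(q_n)$ is the distribution of the number of waiting customers in an $M/D/1$ queue with load $\rho$. We prove that $1+\rho\le c(\rho)<e$.

| | $d'=$ EX | $d'=$ LG | $d'=$ GG |
|---|:-:|:-:|:-:|
| $d=$ EX | 1 | $\dfrac{1+\rho}{1-\rho}$ † | $\dfrac{1+\rho}{1-\rho}$ |
| $d=$ LG | $\dfrac{1+\rho}{1-\rho}$ † | 1 | $c(\rho)$ |
| $d=$ GG | $\dfrac{3-\rho}{1-\rho}$ | 3 | 1 |

*Table 1: Exact worst-case ratios. The entries marked † require $\rho\ge1/2$ or individual arrivals. The others hold for all $0<\rho<1$.*

The upper bounds hold for each batch composition separately. They show that the two gated disciplines are always within a factor 3 of each other. We also show that large losses require a dominant queue: if no queue has load above $1/2$, all ratios are at most 8. For simultaneous arrivals and $\rho<1/2$ we obtain only upper and lower bounds for the two marked entries. These show that the threshold $1/2$ cannot be lowered.

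The proofs rest on an exact decomposition of the mean batch sojourn-time into four non-negative terms, which we compare one by one. Switch-over contributions were separated for individual waiting times in [3, 5], and related sums of squares occur in the descendant set approach [7]. We derive the decomposition by using a fluid cost as a test function, an idea familiar from network control [11].

Section 2 describes the model, and Section 3 gives the decomposition. Section 4 compares globally-gated service with the other two disciplines, and Section 5 compares those two with each other. Section 6 presents the extremal systems and numerical values. Section 7 concludes.

## 2 Model description

We use the model of [6]. A server visits $Q_1,\dots,Q_N$, $N\ge2$, in cyclic order and serves each queue in order of arrival. Batches arrive in a Poisson process of rate $\lambda$, and a batch is a non-zero random vector $\boldsymbol K$ of numbers of customers per queue. We speak of *individual arrivals* if every batch consists of one customer. Service and switch-over time distributions may depend on the queue. All batches, service times and switch-over times are independent and have finite second moments. The total switch-over time $S$ of a cycle has positive mean. The load satisfies $0<\rho<1$, and we write $\delta=1-\rho$.

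Under EX a visit lasts until the queue is empty. Under LG a visit serves the customers present at its beginning. Under GG a cycle serves the customers present when its visit to $Q_1$ begins. In each case the system has a stationary regime with finite mean workload and mean cycle time $E(C)=E(S)/\delta$; see [6, 8]. Let $T^d_{\boldsymbol k}$ be the stationary sojourn-time of a batch with composition $\boldsymbol k$. Then $E(T^d)$ is the average of $E(T^d_{\boldsymbol k})$ over the distribution of $\boldsymbol K$.

It is convenient to treat visits and switch-overs alike. We introduce $M=2N$ *stations*: station $2n-1$ is $Q_n$, and station $2n$ is the switch-over that follows it. A stay of the server at a station is called a *period*. From now on, loads and switch-over times are indexed by stations, modulo $M$. Station $p$ has load $\rho_p$ and switch-over time $S_p$ with mean $s_p$, where $S_p=0$ at queues and $\rho_p=0$ at switch-overs. The server is at station $p$ with probability
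$$P_p=\rho_p+s_p/E(C).$$

Let $X$ be the vector of work that a random batch brings to the stations, so that $\lambda E(X_p)=\rho_p$. We write $|y|$ for the sum of the entries of $y$, and $\mathbf e_p$ for a unit vector. We fix a composition $\boldsymbol k$. Its mean work vector is $x$, the set of stations where it has customers is $A$, and $i=\max A$. Finally, put
$$\beta=\prod_{p=1}^M\frac1{1-\rho_p}\le\frac1\delta,\qquad g=1+2\sum_{p<i}\rho_p+\rho_i\le1+2\rho .$$

We use two deterministic systems. In both, fluid enters station $p$ at rate $\rho_p$ and is served in order of arrival at rate 1. Suppose that at time $t$ a *marker*, a customer with zero service time, joins each station in $A$. Let $v(t)$ be the time until the last of these markers leaves.

The *periodic system* has constant switch-over times $s_p$, and each period at station $p$ lasts $P_pE(C)$. Let $F^d$ be the time average of $v$ in this system.

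The *draining system*, under EX or LG, has no switch-over times, and the switch-over stations act as queues without inflow. It starts with content $y\ge0$ at the beginning of a period at station $p$. Its total content is $W(t)=|y|-\delta t$. A complete cycle serves all fluid present at its start, and so multiplies $W$ by at most $\rho$. The periods therefore fill the interval $[0,|y|/\delta)$, and their lengths are linear in $y$. We define
$$\Phi^d_p(y)=\int_0^{|y|/\delta}v(t)\,dt .$$
If this interval is cut into pieces of lengths $C_0,C_1,\dots$, and $W_n$ is the content at the start of piece $n$, then

$$\int W(t)\,dt=\frac{|y|^2}{2\delta},\qquad W_n^2-W_{n+1}^2=\delta C_n(2W_n-\delta C_n).\tag{2}$$

We also need the averages
$$\bar\Phi^{EX}=\sum_pP_p\Phi^{EX}_p,\qquad \bar\Phi^{LG}=\sum_pP_p\Phi^{LG}_{p+1}.$$
The index is shifted under LG because an arrival misses the visit in progress. For GG we set

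$$\Phi_p^{GG}(y)=\bar\Phi^{GG}(y)=\frac{g\,|y|^2}{2(1-\rho^2)}.\tag{3}$$

## 3 Mean batch sojourn-time

In Section 3.1 we express $E(T_{\boldsymbol k}^d)$ in terms of the two deterministic systems. In Section 3.2 we bound each term.

### 3.1 Decomposition

Consider EX or LG. We sample service times on arrival and switch-over times when they begin. The state is $(p,u)$, where $p$ is the current station and $u=(u_0,\dots,u_M)$. Here $u_n$ is the work now present that will be served $n$ periods from now. During a switch-over, $u_0$ is its remaining duration.

An arriving work vector $X$ adds a vector $\hat X$ to $u$, with $\hat X_n=X_{p+n}$. It occupies positions $0,\dots,M-1$ under EX and positions $1,\dots,M$ under LG. Let $L$ be the last of these positions with $p+L\in A$, and define

$$v_p(u)=\sum_{n=0}^La_nu_n,\qquad a_n=\begin{cases}\prod_{m=n}^{L-1}(1-\rho_{p+m})^{-1}&\text{under EX},\\[2pt]\prod_{m=n+1}^{L-1}(1+\rho_{p+m})&\text{under LG}.\end{cases}\tag{4}$$

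These weights also appear in the mean value analysis of [6]. They satisfy $1\le a_n\le\beta$. The contribution of the batch's own work is $O^d=\sum_pP_pv_p(\hat x)$. For GG we put $O^{GG}=|x|$.

**Theorem 1.** *For each of the three disciplines,*

$$E(T^d_{\boldsymbol k})=F^d+O^d+\lambda E\big(\bar\Phi^d(X)\big)+\sum_p\frac{\operatorname{Var}(S_p)}{E(C)}\,\Phi^d_p(\mathbf e_p).\tag{5}$$

*Proof.* For GG, the results of [6, Section 5.2] read, in our notation,
$$E(T_{\boldsymbol k})=gE(C^R)+\sum_{p<i}s_p+|x|,\qquad E(C^R)=\frac{E(C)}2+\frac{\lambda E(|X|^2)+\operatorname{Var}(S)/E(C)}{2(1-\rho^2)},$$
where $C^R$ is the residual cycle time. Since $F^{GG}=gE(C)/2+\sum_{p<i}s_p$, this is (5).

Now consider EX or LG. Suppose the state just after the arrival of the batch is $(p,u)$. Let $t_n$ be the conditional mean length of the $n$-th period from now, with $t_0$ referring to the rest of the current period. By Wald's identity, under EX and for $n<L$,
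$$(1-\rho_{p+n})t_n=u_n+s_{p+n}1_{\{n\ge1\}}+\rho_{p+n}(t_0+\dots+t_{n-1}).$$
Under LG the same equation holds without the factor $1-\rho_{p+n}$. The conditional mean sojourn-time is $t_0+\dots+t_{L-1}+u_L$. Solving the recursion and using PASTA gives

$$E(T_{\boldsymbol k})=E\big(v_J(U)\big)+O^d+\sum_pP_p\sum_{n=1}^{L-1}a_ns_{p+n},\tag{6}$$

where $(J,U)$ is the stationary state. The recursion also describes the deterministic systems. Hence $v(t)=v_p(u)$ when the draining system is in state $(p,u)$. Likewise, $F^d$ equals the last term of (6) plus the average of $v_p(u)$ in the periodic system.

Let $\Psi_p(u)$ be the integral of $v$ when the draining system starts in state $(p,u)$. During each period $v$ is affine in time, and its end values and the period length are linear in $u$. Since $v\le\beta W$, it follows that $\Psi_p$ is a quadratic form with finite non-negative coefficients. Its value does not change when a period ends and the state is relabelled. Differentiating along a trajectory gives

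$$\nabla\Psi_p(u)\cdot\big(\lambda E(\hat X)-\mathbf e_0\big)=-v_p(u).\tag{7}$$

We apply the rate conservation law [12] to $\Psi_J(U)$ in the stochastic system. It states that the mean derivative of a stationary process and the mean sum of its jumps per unit time add up to zero, provided both are absolutely integrable. Here the derivative is $-\partial_0\Psi_p(u)$. An arrival causes the jump $\nabla\Psi_p(u)\cdot\hat X+\Psi_p(\hat X)$. The start of a switch-over causes the jump $S_p\,\partial_0\Psi_p(u)+S_p^2\Psi_p(\mathbf e_0)$. All three are affine in $u$, so the moment assumptions give integrability. Using (7), we obtain

$$E\big(v_J(U)\big)=\lambda\sum_pP_pE\big(\Psi_p(\hat X)\big)+\frac1{E(C)}\sum_p\Big(s_p\,\partial_0\Psi_p(\bar u^p)+E(S_p^2)\Psi_p(\mathbf e_0)\Big),\tag{8}$$

where $\bar u^p$ is the mean state just before $S_p$ is added.

Each entry of that state is the work that arrived at one station during a fixed number of preceding periods. By Wald's identity, $\bar u^p$ equals the corresponding state of the periodic system. The balance over one cycle of the periodic system is therefore (8) without its first sum and with $s_p^2$ in place of $E(S_p^2)$.

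Subtract this balance from (8) and insert the result in (6). Since $\sum_pP_p\Psi_p(\hat X)=\bar\Phi^d(X)$ and $\Psi_p(\mathbf e_0)=\Phi^d_p(\mathbf e_p)$, this gives (5). ∎

### 3.2 Bounds on the terms

**Proposition 1.** *We have $F^{EX}\le F^{LG}\le F^{GG}$. In units where $E(C)=1$, and for every $j\in A$,*
$$F^{EX}\ge\frac{1-\rho_j}2,\qquad\frac{1+\rho_j}2\le F^{LG}\le1,\qquad F^{GG}=\sum_{p<i}P_p+\frac{1+\rho_i}2\le\frac{3-\rho_i}2 .$$
*The two lower bounds are equalities if $A=\{j\}$.*

*Proof.* Let a cycle begin at time 0. The visit to $j$ then begins at $b_j=\sum_{p<j}P_p\le1-\rho_j$. It serves the arrivals of the interval $(\tau-1,\tau]$, where $\tau$ equals $b_j+\rho_j$ under EX, $b_j$ under LG, and 0 under GG. A marker that arrives at a time $t$ in this interval leaves at $b_j+\rho_j(t-\tau+1)$.

Extended to all cycles, the departure time is a non-decreasing function of $t-\tau$, which proves the ordering. The average sojourn-time of the marker is $b_j-\tau+(1+\rho_j)/2$. Under LG its sojourn-time never exceeds 1. Under GG the marker at $i$ leaves last. ∎

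**Proposition 2.** *We have $|x|\le O^{EX}\le\beta|x|$ and $|x|\le O^{LG}\le(1+\rho)|x|$.*

*Proof.* Only the last inequality does not follow directly from $1\le a_n\le\beta$. For $j<p\le j+M$, the coefficient of $x_j$ in $v_p(\hat x)$ under LG is at most $\prod_{j<m<p}(1+\rho_m)\le e^\rho$. Multiply by $P_p=\rho_p+s_p/E(C)$ and sum over $p$. The terms with $\rho_p$ telescope to $\prod_m(1+\rho_m)-1\le e^\rho-1$, and the others contribute at most $\delta e^\rho$. The total is at most $(2-\rho)e^\rho-1$. This is at most $1+\rho$, because $(2-\rho)e^\rho=\sum_n(2-n)\rho^n/n!\le2+\rho$. ∎

In the draining system under LG, cut the time axis at the visit beginnings of station $j$. Let $H_j$ be the sum of the squared lengths of the pieces, including the initial one. If $r_j(t)$ is the time from $t$ to the next cut, then $\int r_j\,dt=H_j/2$.

**Proposition 3.** *Let $|y|=1$. For every starting station $p$,*

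$$\frac1{4\delta}\le\Phi_p^{EX}(y)\le\frac\beta{2\delta},\qquad\frac1{4\delta}\le\Phi_p^{LG}(y)\le\frac{1+\rho}{2\delta},\tag{9}$$

*and*

$$\sum_j\rho_j(1+\rho_j)H_j\le\frac\rho\delta,\quad\text{with equality if }y=\mathbf e_p.\tag{10}$$

*Proof.* We begin with the lower bounds. Fix $j\in A$. Under EX, cut time at the visit completions of $j$ and put $\kappa=1-\rho_j$. Under LG, cut at its visit beginnings and put $\kappa=1$. A marker at $j$ stays for at least $\kappa$ times the time to the next cut, so $\Phi_p\ge\frac\kappa2\sum_nC_n^2$.

For $n\ge1$, piece $n$ is a complete cycle. It serves the content $W_n$, and under EX also the new fluid $\rho_jC_n$. Thus $W_n\le\kappa C_n$, and summing (2) gives $W_1^2\le\delta(2\kappa-\delta)\sum_{n\ge1}C_n^2$. By the Cauchy–Schwarz inequality,
$$1=(\delta C_0+W_1)^2\le2\kappa\delta\sum_{n\ge0}C_n^2 .$$
This proves both lower bounds. The upper bound for EX follows from $v\le\beta W$.

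Under LG, the fluid that enters $j$ during a piece of length $C$ has total sojourn-time at least $\rho_j(1+\rho_j)C^2/2$. The initial fluid has total sojourn-time at least $1/2$. Both are equalities if $y=\mathbf e_p$. All sojourn-times together add up to $\int W\,dt=1/(2\delta)$, which gives (10).

Finally, fluid served before the last marker leaves was either present at time $t$ or entered some station $j$ before its next visit began. Hence $v\le W+\sum_j\rho_jr_j$. Integrating and using (10) gives the upper bound for LG. ∎

## 4 Globally-gated service versus the other disciplines

The bounds above settle three of the four comparisons with GG. The fourth requires the largest possible value of $H_j$, which we find in Section 4.1. In Section 4.2 we pass from one station to a whole batch.

### 4.1 Cycle lengths under locally-gated service

Write $z=e^{\mathrm i\theta}$ and $w=1-z$. By (1) and Parseval's identity,

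$$\Gamma:=\frac{c(\rho)}{1-\rho^2}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|w|^2}{|e^{-\rho w}-z|^2}\,d\theta .\tag{11}$$

**Proposition 4.** *For every $j$ and every starting station, $H_j\le\Gamma|y|^2$. Suppose that the system starts at a station $p$ with $\rho_p=0$ and $y=\mathbf e_p$, and that $n$ stations have load $\rho/n$. Then $H_p\to\Gamma$ as $n\to\infty$. Moreover, $1+\rho\le c(\rho)<e$.*

*Proof.* The lengths of the pieces are linear in $y$. By the triangle inequality in $\ell^2$, it suffices to take $y=\mathbf e_l$. The server then reaches $l$ at time 0, so we may relabel the stations and start at $l=1$.

Let $t_m$ be the starting time of period $m$, with $t_m=0$ for $m\le1$. Then
$$t_{m+1}-t_m=1_{\{m=1\}}+\rho_m(t_m-t_{m-M}).$$
For $1\le j\le M+1$, put $f_j(z)=\sum_{m\ge0}(t_{j+mM}-t_{j+(m-1)M})z^m$. These series converge absolutely on the unit circle, and $H_j$ is the mean of $|f_j|^2$ there. The recursion becomes
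$$f_{j+1}=(1+\rho_jw)f_j+w1_{\{j=1\}},\qquad f_1=zf_{M+1}.$$
Put $\zeta=\prod_j(1+\rho_jw)^{-1}$. Since $|1+\rho_jw|\ge1$, we get for $z\ne1$
$$|f_j|\le|f_{M+1}|=\frac{|w|}{|1+\rho_1w|\,|\zeta-z|}\le\frac{|w|}{|\zeta-z|}.$$
The first claim therefore follows from

$$|\zeta-z|\ge|e^{-\rho w}-z|.\tag{12}$$

To prove (12), we may assume $0<\theta\le\pi$. We replace the factors of $\zeta$ by exponentials, one at a time. For factor $j$ we interpolate through $(1+\xi w)^{-1}e^{-(\rho_j-\xi)w}$, with $0\le\xi\le\rho_j$, and continue to write $\zeta$ for the product. Throughout, $|\zeta|\le1$ and $\psi=\arg\zeta$ lies in $[0,\rho\sin\theta]$.

Let $\chi=-\arg(1+\xi w)$. Then $0\le\chi\le\sin\theta$. Also $\chi\le\pi/6$, because $1+\xi w$ lies on the circle with centre $1+\xi$ and radius $\xi\le1$. From $d\zeta/d\xi=\zeta\xi w^2/(1+\xi w)$ and $w^2=-|w|^2z$ we obtain
$$\frac d{d\xi}|\zeta-z|^2=\frac{2\xi|w|^2|\zeta|}{|1+\xi w|}\Big(\cos(\psi+\chi)-|\zeta|\cos(\theta+\chi)\Big).$$
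Now $\psi+\chi\le1+\pi/6<\pi/2$, and $\psi+\chi\le\theta+\chi\le\theta+\sin\theta\le\pi$. Hence $\cos(\psi+\chi)\ge\max\{0,\cos(\theta+\chi)\}$, and the derivative is non-negative. Lowering $\xi$ from $\rho_j$ to 0 thus cannot increase $|\zeta-z|$. This proves (12).

In the system of the second claim, $|f_1|=|w|/|(1+\rho w/n)^{-n}-z|$ after relabelling. The claim follows from (12) and dominated convergence.

The same system gives the bounds on $c(\rho)$. By (10), $\rho/\delta\le\rho(1+\rho/n)\Gamma$. Letting $n\to\infty$ gives $\delta\Gamma\ge1$, that is, $c(\rho)\ge1+\rho$. Next, a cycle that starts with content $W_m$ lasts at most $W_m\prod_j(1+\rho_j)\le e^\rho W_m$. Summing (2) gives $1\ge\delta(2e^{-\rho}-\delta)H_p$, and therefore
$$c(\rho)\le\frac{1+\rho}{2e^{-\rho}-\delta}=\frac{e(2-\delta)}{2e^\delta-e\delta}<e .$$
The last step uses $2e^\delta-e\delta\ge2-(e-2)\delta>2-\delta$. ∎

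### 4.2 Comparison of the mean batch sojourn-times

**Proposition 5.** *For all $p$ and $y\ge0$, we have $\Phi^{LG}_p(y)\le c(\rho)\,\Phi_p^{GG}(y)$.*

*Proof.* By (3) and (11), we must show that $\Phi_p^{LG}(y)\le g\Gamma|y|^2/2$. Adding markers cannot decrease $v$, so we may take $A=\{1,\dots,i\}$.

Let $J(t)\in\{1,\dots,M\}$ be the position of the server. Let $o_j(t)$ be the content of station $j$ that is waiting for the next visit. A marker at $j$ stays for a time $r_j+o_j$, and the last marker to leave is the one at station $\min(J,i)$. For $2\le j\le J$ we have $r_j=(1+\rho_{j-1})r_{j-1}+o_{j-1}$. Hence
$$v\le r_1+\sum_{j<i}\rho_jr_j+\sum_{j\le i}o_j1_{\{J\ge j\}} .$$

The part of $o_j$ that arrived after time 0 has integral $\rho_jH_j/2$. The initial content $y_j$ belongs to $o_j$ until the first visit to $j$. Before that visit, the event $J\ge j$ lasts for a time 0 if $j\ge p$, and for a time $C_0$ if $j<p$. Here $C_0,C_1,\dots$ are the pieces between the visit beginnings of station 1. Split $y=y'+y''$, where $y''$ is the part at stations $j<p$. Then

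$$2\Phi_p^{LG}(y)\le H_1+2C_0|y''|+2\sum_{j<i}\rho_jH_j+\rho_iH_i .\tag{13}$$

By Proposition 4, it remains to show that $H_1+2C_0|y''|\le\Gamma|y|^2$. By linearity, $C_n=C_n'+C_n''$, where the two terms belong to the initial contents $y'$ and $y''$, and $C_0''=0$. The sequence $(C'_n)_{n\ge1}$ comes from a draining system with total content $|y'|-\delta C_0$. Proposition 4 and the Cauchy–Schwarz inequality give
$$H_1\le\Gamma|y'|^2+\Gamma|y''|^2+2\Gamma\big(|y'|-\delta C_0\big)|y''|=\Gamma|y|^2-2\delta\Gamma C_0|y''| .$$
Since $\delta\Gamma\ge1$, the proof is complete. ∎

**Theorem 2.** *For every system with $0<\rho<1$ and every batch $\boldsymbol k$,*
$$\frac13\le\frac{E(T^{LG}_{\boldsymbol k})}{E(T^{GG}_{\boldsymbol k})}\le c(\rho),\qquad\frac{1-\rho}{3-\rho}\le\frac{E(T^{EX}_{\boldsymbol k})}{E(T^{GG}_{\boldsymbol k})}\le\frac{1+\rho}{1-\rho}.$$

*Proof.* We compare (5) term by term. Propositions 1–3 and 5 give the following upper bounds on the ratios of corresponding terms.

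| Ratio | $F$ | $O$ | $\Phi_p$ and $\bar\Phi$ |
|---|:-:|:-:|:-:|
| LG/GG | 1 | $1+\rho$ | $c(\rho)$ |
| GG/LG | 3 | 1 | $2g/(1+\rho)$ |
| EX/GG | 1 | $\beta$ | $(1+\rho)\beta$ |
| GG/EX | $(3-\rho_i)/(1-\rho_i)$ | 1 | $2g/(1+\rho)$ |

The result follows from $1+\rho\le c(\rho)$, $\;2g/(1+\rho)\le3$, $\;\beta\le1/\delta$ and $\rho_i\le\rho$. ∎

## 5 Exhaustive versus locally-gated service

This comparison has an extra difficulty: $\bar\Phi^{EX}$ and $\bar\Phi^{LG}$ average over different starting stations. We handle it by comparing the two quadratic forms coefficient by coefficient. We write $\Phi\preceq\Phi'$ if all coefficients of $\Phi'-\Phi$ are non-negative.

We use the following observation. Let two functions of time be affine during each period, with end values that are linear in $y$. If the first is at most the second for all $y\ge0$, then their integrals over any fixed set of periods satisfy $\preceq$. Indeed, a period whose length is not identically zero contributes its length times the mean of the two end values of the difference. Both factors are linear forms that are non-negative for $y\ge0$. For example, $v\le\beta W$ gives $\Phi_p^{EX}\preceq|y|^2/(2\delta^2)$.

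A *gap* is a maximal run of cyclically consecutive stations outside $A$. Stations within a gap are ordered as the server passes them.

**Proposition 6.** *For all stations $p,l$ and all $0<\rho<1$,*

$$\frac12\le\Phi_p^{EX}(\mathbf e_l)\le\frac1{2\delta^2},\qquad\frac1{2\delta(1+\rho)}\le\Phi_p^{LG}(\mathbf e_l)\le\frac{1+\rho}{2\delta}.\tag{14}$$

*If $\rho\ge1/2$ and $y\ge0$ vanishes at the switch-over stations, then*
$$\bar\Phi^{EX}(y)\le\frac{1+\rho}{\delta}\,\bar\Phi^{LG}(y).$$

*Proof.* *Step 1: a lower bound under LG.* While the server is in $A$, (4) gives $v\ge W$. Now consider a passage through a gap that starts at time $t_0$ and lasts for a time $G$. By (4), $W-v$ is at most the content of the gap stations behind the server, together with the content waiting at the gate of the current station.

This content is at most $\rho(t-t_0)$, with one exception. If $p$ lies in a gap, then during the initial passage we must add the initial content $Y$ of the stations before $p$ in that gap.

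During any passage we also have $v(t)\ge t_0+G-t$, so $G^2/2\preceq\int v\,dt$ over that passage. Integrating and adding these inequalities gives

$$(1+\rho)\Phi_p^{LG}\succeq\frac{|y|^2}{2\delta}-G_0Y,\tag{15}$$

where $G_0$ is the length of the initial passage, and $G_0Y=0$ if $p\in A$.

The product $G_0Y$ contains only monomials $y_ly_m$ for which $l$ precedes $m$ in one gap and $p\in(l,m]$. In particular it contains no squares, which proves the lower bound for LG in (14). The lower bound for EX holds because $v(t)\ge1-t$ when $y=\mathbf e_l$. The upper bounds follow from (9).

By (15) and $\Phi^{EX}_p\preceq|y|^2/(2\delta^2)$, the second claim holds for all coefficients except possibly those of $y_ly_m$, where queue $l$ precedes queue $m$ in one gap. Fix such a pair and set the other entries of $y$ to zero. Let $\alpha$ be the product of $(1-\rho_j)^{-1}$ over $[l,m)$, and let $\gamma$ be the same product from $m$ to the end of the gap.

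For $p\in(l,m]$, the coefficient of $y_m$ in $G_0$ is the product of $1+\rho_j$ over the gap stations after $m$, which is at most $\gamma$. Put
$$\mu=\sum_{p\notin[l,m)}P_p,\qquad Z=\frac1{\delta\gamma}-1\ge0 .$$
By (15), the coefficient of $y_ly_m$ in $\frac{1+\rho}\delta\bar\Phi^{LG}$ is at least

$$\frac1\delta\Big(\frac1\delta-\gamma(1-\mu)\Big)=\frac\gamma\delta(Z+\mu).\tag{16}$$

*Step 2: an upper bound under EX.* If $p\in(l,m]$, the system effectively starts at $m$ and leaves the gap at time $D=\gamma y_m$. Otherwise it effectively starts at $l$ and leaves the gap at time $D=\gamma(\alpha y_l+y_m)$.

The stations outside the gap have no initial content. The server has therefore finished them by time $\beta D/(\alpha\gamma)$, so $v(t)\le\beta D/(\alpha\gamma)-t$ for $0<t<D$. After time $D$ we use $v\le\beta W$. As $\beta\delta\le1$, this gives
$$\Phi_p^{EX}\preceq\Big(\frac\beta{\alpha\gamma}-\frac12\Big)D^2+\frac{\beta(|y|-\delta D)^2}{2\delta}\preceq\beta\Big(\frac{|y|^2}{2\delta}-|y|D+\frac{D^2}{\alpha\gamma}\Big).$$
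The coefficient of $y_ly_m$ on the right is $\beta\gamma Z$ if $p\in(l,m]$, and $\beta\gamma(Z+2-\alpha)$ otherwise.

Write $r=\rho_l$. Since $l$ is a queue, $P_l=r$. The second case thus has weight $\mu'=\mu+P_l-P_m\le\mu+r$, and the coefficient in $\bar\Phi^{EX}$ is at most

$$\beta\gamma\big(Z+\mu'(2-\alpha)\big).\tag{17}$$

*Step 3: comparison.* If $\alpha\ge2$, then (17) is at most (16), because $\beta\le1/\delta$. If $\alpha<2$, we replace $\mu'$ by $\mu+r$. It then suffices to prove

$$\Big(\frac1{\beta\delta}-1\Big)(Z+\mu)+(\mu+r)(\alpha-1)\ge r .\tag{18}$$

Let $h$ be the total load outside $[l,m)$. Then $h\le\rho-r$, $\;\mu\ge h$ and $1/\gamma\ge1-h$. Furthermore,
$$1/\beta\ge(1-r)(\delta+r)=\delta+r(\rho-r).$$
Using $\rho\ge\delta$, we find
$$Z+\mu\ge\frac\rho\delta(1-h)\ge\delta+r\ge\frac\delta{1-r}.$$
So the first term of (18) is at least $r(\rho-r)/(1-r)$.

Next, $\alpha\ge(1+\rho-h-r)/(1-r)$, so $\alpha-1\ge(\rho-h)/(1-r)$. Also $(h+r)(\rho-h)=r\rho+h(\rho-h-r)\ge r\rho$. So the second term of (18) is at least $r\rho/(1-r)$.

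The two terms add up to at least $r(2\rho-r)/(1-r)$, which is at least $r$ because $\rho\ge1/2$. ∎

**Theorem 3.** *Let $\rho_{\max}=\max_p\rho_p$. For every system and every batch $\boldsymbol k$,*

$$\frac1{2\beta}\le\frac{E(T^{LG}_{\boldsymbol k})}{E(T^{EX}_{\boldsymbol k})}\le\max\Big\{2(1+\rho),\ \frac{1+\rho_{\max}}{1-\rho_{\max}}\Big\}.\tag{19}$$

*If $\rho\ge1/2$, or if arrivals are individual and $\boldsymbol k$ is a single customer, then*

$$\frac{1-\rho}{1+\rho}\le\frac{E(T^{LG}_{\boldsymbol k})}{E(T^{EX}_{\boldsymbol k})}\le\frac{1+\rho}{1-\rho}.\tag{20}$$

*Proof.* We again compare (5) term by term. By Proposition 1, $F^{LG}/F^{EX}\ge1$, and this ratio equals $(1+\rho_j)/(1-\rho_j)$ if $A=\{j\}$. If $A$ has at least two elements, one of them has load at most $\rho/2$. The ratio is then at most $2/(1-\rho/2)\le2(1+\rho)$.

By Proposition 2, $1/\beta\le O^{LG}/O^{EX}\le1+\rho$. By (9), the ratios of the last two terms lie between $1/(2\beta)$ and $2(1+\rho)$. This proves (19).

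For $\rho\ge1/2$, the upper bound in (20) follows from (19). The lower bound follows from the bounds on $F$ and $O$ just given and from Proposition 6.

With individual arrivals, $A$ has one element and $X$ is always a multiple of a unit vector. Then (14) covers both of the last two terms of (5), at every load. ∎

**Remark 1.** If $\rho_{\max}\le1/2$, then $(1-\rho_p)^{-1}\le4^{\rho_p}$ for all $p$, so $\beta\le4$. By (19) and the table in the proof of Theorem 2, all six ratios are then at most 8, however close $\rho$ is to 1.

## 6 Extremal systems and numerical results

In Section 6.1 we show that the bounds of Table 1 cannot be improved. In Section 6.2 we show that simultaneous arrivals change the answer below load $1/2$. Section 6.3 gives numerical values.

### 6.1 Systems that approach the bounds

We first explain how to isolate one term of (5). Fix the loads and one queue, which we call the *probe*. Let customers arrive individually, with constant service times $\varepsilon^3$ at the probe and $\varepsilon$ elsewhere. If the probe is meant to have load zero, give it load $\varepsilon$ and reduce another load so that $\rho$ is unchanged.

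As $\varepsilon\downarrow0$, the fraction of arrivals that join the probe tends to 1. By Propositions 1–3, the mean sojourn-times of the other customers stay bounded, and the second and third terms of (5) vanish. Both $F^d$ and $\Phi_p^d$ are continuous in the loads, the latter because its series over the periods converges uniformly. With $A$ consisting of the probe alone, we thus obtain the following limits.

**(a)** With constant switch-over times, $E(T^d)\to F^d$.

**(b)** Let only one switch-over time $S_p$ be non-zero, with $\operatorname{Var}(S_p)=E(C)$. If $\varepsilon\downarrow0$ and then $s_p\downarrow0$, we get $E(T^d)\to\Phi_p^d(\mathbf e_p)$.

**(c)** Add batches at rate $\varepsilon$ that bring work $\varepsilon^{-1/2}y$, up to rounding, again keeping $\rho$ fixed. Their load and their own contribution to the average over batches vanish, while the third term of (5) tends to $\bar\Phi^d(y)$. Then scale constant switch-over times to zero, which leaves the $P_p$ unchanged. We get $E(T^d)\to\bar\Phi^d(y)$. If $y$ is concentrated on one queue other than the probe, rare long service times can replace these batches, so that arrivals remain individual.

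**Theorem 4.** *For every $0<\rho<1$, each entry of Table 1 is a limit of ratios $E(T^d)/E(T^{d'})$ in systems with load $\rho$ and individual arrivals. Under the conditions stated with the table, the entries are therefore the exact suprema.*

*Proof.* First take $N=2$ with probe $Q_2$, let only the switch-over from $Q_1$ to $Q_2$ be non-zero, and use (a). If all load is at $Q_2$, Proposition 1 gives
$$F^{EX}:F^{LG}:F^{GG}=(1-\rho):(1+\rho):(3-\rho).$$
If all load is at $Q_1$, the proportions are $1:1:3$. This gives the entries LG/EX, GG/EX and GG/LG.

Next take $N=2$ with probe $Q_1$, and put all load at $Q_2$. Use (c), with $y$ one unit of work at $Q_2$. Under EX the draining system has a single interval between visits to the probe, of length $1/\delta$. Under LG the intervals are $1,\rho,\rho^2,\dots$. Since $g=1$,
$$\bar\Phi^{EX}=\frac1{2\delta^2},\qquad\bar\Phi^{LG}=\bar\Phi^{GG}=\frac1{2(1-\rho^2)} .$$
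This gives the entries EX/LG and EX/GG.

Finally, let the probe $Q_1$ have load zero and be followed by $n$ queues of load $\rho/n$. Use (b) for the switch-over from $Q_1$ to $Q_2$, which is station 2. Then $\Phi_2^{LG}(\mathbf e_2)=H_2/2$, which tends to $\Gamma/2$ by Proposition 4. Since $\Phi_2^{GG}(\mathbf e_2)=1/(2(1-\rho^2))$, the ratio tends to $c(\rho)$.

The matching upper bounds are Theorems 2 and 3, averaged over $\boldsymbol k$. ∎

### 6.2 Simultaneous arrivals at loads below one half

**Theorem 5.** *Let $0<\rho<1/2$. Over all systems with load $\rho$,*
$$\frac{1+\rho}{1-\rho}<\sup\frac{E(T^{EX})}{E(T^{LG})}\le\frac2{1-\rho},\qquad\max\Big\{2,\frac{1+\rho}{1-\rho}\Big\}\le\sup\frac{E(T^{LG})}{E(T^{EX})}\le2(1+\rho).$$

*Proof.* The upper bounds follow from (19). For the lower bounds we use (c), with all load at $Q_1$.

Take $N=3$ with probe $Q_3$, and let only the switch-over from $Q_1$ to $Q_2$ be non-zero. Let $y$ put work 1 at $Q_1$ and work $\eta$ at $Q_2$. The intervals between visits to the probe are as follows.

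- Under LG they are $\eta$, followed by $(1+\rho\eta)\rho^n$ for $n\ge0$.
- Under EX, with weight $\delta$, they are $\eta$ and $(1+\rho\eta)/\delta$.
- Under EX, with weight $\rho$, they are $1/\delta+\eta$ and $\rho\eta/\delta$.

In each case $\Phi$ is half the sum of their squares. Hence
$$\frac{\bar\Phi^{EX}(y)}{\bar\Phi^{LG}(y)}=\frac{1+\rho}{1-\rho}\Big(1+2\rho(1-2\rho)\eta+O(\eta^2)\Big).$$
For small $\eta>0$ this proves the strict inequality.

Now take $N=2$ with probe $Q_1$, and let only the switch-over from $Q_2$ to $Q_1$ be non-zero. Let $y$ put work 1 at each queue. Under EX, the visit completions at $Q_1$ cut time into two pieces of length $1/\delta$. A marker stays for $\delta$ times the time to the next cut, so $\bar\Phi^{EX}(y)=1/\delta$. Under LG we have $v=W$, so $\bar\Phi^{LG}(y)=2/\delta$. This gives the lower bound 2, and Theorem 4 gives the other. ∎

### 6.3 Numerical results

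Table 2 evaluates the load-dependent entries of Table 1. The function $c(\rho)$ is not monotone. Numerically its maximum is about 2.37, near $\rho=0.76$, whereas the uniform bound that we have proved is $e$.

| $\rho$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 0.95 |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| LG/GG | 2.09 | 2.25 | 2.35 | 2.36 | 2.25 | 2.15 |
| EX/LG, LG/EX, EX/GG | 3 | 4 | 5.67 | 9 | 19 | 39 |
| GG/EX | 5 | 6 | 7.67 | 11 | 21 | 41 |

*Table 2: Worst-case ratios of mean batch sojourn-times.*

As a check on Theorem 1, consider the symmetric two-queue system of [6, Section 6.1]. Customers arrive in pairs and have exponential service times with mean $b$. As the switch-over times tend to zero, (5) gives, with $r=\rho/2$,
$$E(T^{EX})\to\frac{(2+r^2)\,b}{1-\rho},\qquad E(T^{LG})\to\frac{(2+r+r^2-r^3)\,b}{(1+r)(1-\rho)} .$$
Both expressions agree with those found there by mean value analysis.

## 7 Conclusion and further research

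For loads of at least $1/2$, we determined how much the mean batch sojourn-time can increase when one of the three disciplines is used in place of another. The comparisons with globally-gated service are exact at every load. A wrong choice between the two gated disciplines costs at most a factor 3. A wrong choice between exhaustive and gated service can cost a factor of order $1/(1-\rho)$ in either direction, but only if one queue has load above $1/2$.

The exact values of the two suprema in Theorem 5 remain open. Further questions are the worst-case ratio of locally-gated to globally-gated service for a fixed number of queues, and whether these two disciplines remain within a constant factor of each other for higher moments.
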